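# How Robust Can a Clustering Be When There Are No Clusters?

Claude

*Autonomous unpublished manuscript*

## Dimension-Free Limits on Split and Merge Certificates

**Abstract.** A clustering can withstand distribution shift even when the population it divides has no cluster structure. The split and merge certificate of Bayati, Salapaka, and Talebi is positive on a window of temperatures, and a uniform population cut into squares has a wider window than some standard clustered benchmarks. We ask how wide this window can be when the population is log-concave. If all collections of clusters are monitored for merging, the ratio of its endpoints is at most an absolute constant, whatever the dimension and the number, masses, and shapes of the clusters. If only collections of at most $r$ clusters are monitored, the largest ratio in $\mathbb R^d$ is of order exactly $1+d/r$. In particular, pairwise monitoring certifies clusterings of a single Gaussian over a window that grows linearly with the dimension. The upper bound extends to arbitrary populations, where a wide window bounds from below the transport distance to every log-concave distribution, with no loss for small cluster masses. We also bound the window of any clustering that has more clusters than the population has log-concave components.

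## 1 Introduction

A clustering algorithm returns clusters whether or not the population has any. Robustness is often used to tell the two situations apart, on the grounds that arbitrary boundaries should be easy to disturb. For this reasoning to be sound, one must know how robust an arbitrary division can be.

Bayati et al. (2026) give an exact measure of robustness, based on the phase transitions of deterministic annealing (Rose, 1998). At a temperature $T$, which sets the resolution, a distribution is stable if its variance in every direction is below $T/2$. A cluster should split when it ceases to be stable, and a collection of clusters should merge when its pooled distribution becomes stable. Their certificate is the transport distance to the nearest monitored event of either kind. It is positive on an interval of temperatures, which we call the *window*. We measure the *width* of the window by the ratio of its endpoints.

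A nonempty window is easy to obtain. A uniform population in a square, cut into a grid with neighboring pairs monitored, has width $4$. The benchmarks S2 and S3 used by Bayati et al., each generated from fifteen Gaussian clusters, have widths of only $3.0$ and $1.9$ (Section 4). This leads to our question: *How wide can the window be when the population has no clusters?*

We model the absence of clusters by log-concavity, which covers Gaussians and uniform distributions on convex bodies. We place no restriction on the clustering. Its clusters may overlap, have very different masses, and be arbitrarily numerous. The difficulty is that *the collection that ought to merge may be neither a pair nor the whole population*. In high dimension all centroids can be far apart, while at a fine resolution the whole population is much more spread out than any cluster. An intermediate collection must be found, and its variance must be controlled in all directions at once.

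We prove four results.

1. **A universal ceiling.** With all collections monitored, the width of every clustering of a log-concave population is at most an absolute constant (Theorem 3).

2. **The cost of partial monitoring.** With collections of at most $r$ clusters monitored, the largest width is of order $1+d/r$ (Theorems 3 and 4). Collections of size proportional to $d$ are thus necessary and sufficient for a dimension-free ceiling.

3. **A certificate for the population.** A sufficiently wide window shows that every log-concave distribution is far from the population. Under structured shifts, it can show that none is reachable at any cost (Corollary 5).

4. **Surplus clusters.** For a mixture of $k$ log-concave distributions, every clustering into more than $k$ clusters has width $O(k^4)$ when all collections are monitored (Theorem 6). Polynomial growth in $k$ is unavoidable.

**Related work.** Srivastava et al. (2019) propose the range of resolutions over which a clustering persists as evidence for the true number of clusters. They compare solutions with consecutive numbers of clusters, and support the proposal with experiments and a worked example. Bayati et al. (2026) compute radii for a given clustering and a given family of events. Neither work bounds what a population without clusters can achieve. The gap statistic (Tibshirani et al., 2001) and SigClust (Liu et al., 2008) calibrate distortion against simulated uniform or Gaussian data. Qiao et al. (2026) use local log-concavity to decide which $k$-means clusters to merge. Our bound concerns the covariance criterion, and holds for all log-concave populations and all clusterings at once.

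The closest guarantees are those of Bhattacharyya et al. (2020) and Diakonikolas et al. (2023), who identify clusters through the largest directional variance. They exclude large subclusters that are much tighter than their parent, and verify such conditions for log-concave models. The separation they require grows polynomially in the reciprocal of the smallest cluster mass. In our setting, the anti-concentration argument of Bhattacharyya et al. gives width $O(M^2)$ for $M$ clusters. We remove the dependence on $M$ and on the masses entirely.

Several ideas in the proof are borrowed. The noisy queries in Appendix B are a discrete form of stochastic localization (Eldan, 2013), viewed as an observation process (El Alaoui and Montanari, 2022). The recursive threshold cuts follow the proof of Cheeger's inequality, in the spirit of Kannan et al. (2004) and the separating trees of Mendelson and Vershynin (2003). We also use displacement convexity (McCann, 1997) and the barrier method of Batson et al. (2012).

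**Notation.** We write $\mathcal P_2(\mathbb R^d)$ for the distributions with finite second moments, $\mu(p)$ and $C(p)$ for the mean and covariance, and $W_2$ for the $2$-Wasserstein distance. Entropy, mutual information, and relative entropy are $H$, $I(\cdot\,;\cdot)$, and $D(\cdot\|\cdot)$, with natural logarithms. An inequality $p\le tp'$ between measures holds on every Borel set. The *spread* of $p$ about a point $y$ is

$$\sigma(p,y):=\max_{\|v\|=1}\Big(\int \big(v^\top(x-y)\big)^2\,p(dx)\Big)^{1/2}.$$

Its square is at least $\lambda_{\max}(C(p))$, with equality at $y=\mu(p)$. If $p\le tp'$, then $\sigma(p,y)^2\le t\,\sigma(p',y)^2$. Minkowski's inequality gives

$$\|y-y'\|\le\sigma(p,y)+\sigma(p,y'),\qquad \sigma(p',y)\le\sigma(p,y)+W_2(p,p'). \tag{1}$$

## 2 Background and Problem Formulation

**Clusterings and certificates.** A labeled clustering of a population $q\in\mathcal P_2(\mathbb R^d)$ is a decomposition $q=\sum_{j=1}^M m_jq^j$ into $M\ge2$ distributions with masses $m_j>0$. Let $\mu_j:=\mu(q^j)$ and $m_{\min}:=\min_jm_j$. A *collection* is a set $A$ of at least two labels. It has mass $m_A:=\sum_{j\in A}m_j$ and pooled distribution $q^A:=\sum_{j\in A}(m_j/m_A)q^j$.

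For a subspace $\mathcal U\ne\{0\}$, the distance $W_{2,\mathcal U}$ is defined as $W_2$ with displacements confined to $\mathcal U$. Thus $W_{2,\mathcal U}\ge W_2$, and it is infinite unless the two marginals on $\mathcal U^\perp$ agree. The *split radius* of cluster $j$ is the $W_{2,\mathcal U}$-distance from $q^j$ to $\{p:\lambda_{\max}(C(p))\ge T/2\}$. The *merge radius* of $A$ is the distance from $q^A$ to $\{p:\lambda_{\max}(C(p))\le T/2\}$. The certificate $R_{\mathcal U}$ of Bayati et al. is the least monitored radius after each is multiplied by the square root of the mass involved.

**Definition 1 (Window).** For an integer $r\ge2$, let

$$T_{\mathrm s}:=2\max_j\lambda_{\max}(C(q^j)),\qquad T_{\mathrm m,r}:=2\min_{2\le|A|\le r}\lambda_{\max}(C(q^A)).$$

The *window* is the interval $(T_{\mathrm s},T_{\mathrm m,r})$, and its *width* is $T_{\mathrm m,r}/T_{\mathrm s}$. We write $T_{\mathrm m}$ for the common value of $T_{\mathrm m,r}$ over $r\ge M$.

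Suppose all splits and all merges of at most $r$ clusters are monitored. By (1), $\sqrt{\lambda_{\max}(C(p))}$ is $1$-Lipschitz in $W_2$. Hence, for every $\mathcal U$, the certificate is positive exactly when $T$ lies in the window.

**Populations without clusters.** Let $\mathsf{LC}$ be the set of distributions with a log-concave density, and let $\mathsf{LC}_k$ be the set of mixtures of at most $k$ of them. Define

$$\Delta_k(q):=\inf_{\nu\in\mathsf{LC}_k}W_2(q,\nu).$$

This distance does not involve the labels, and it is meaningful for finite datasets. Our problem is to bound $T_{\mathrm m,r}$ in terms of $T_{\mathrm s}$ and $\Delta_k(q)$.

## 3 Main Results: Limits on the Temperature Window

The upper bounds rest on a structural fact. When a constant fraction of a log-concave distribution is divided into pieces of small spread, with no piece dominant, some of the pieces must lie together.

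**Proposition 2.** *There is an absolute constant $s$ with the following property. Let $w$ be a positive probability vector on a finite set $G$, with $\max_jw_j\le2/3$. Suppose that distributions $p_j$, points $y_j\in\mathbb R^d$, a number $\kappa>0$, and $\nu\in\mathsf{LC}$ satisfy*

$$\sigma(p_j,y_j)\le\kappa\quad(j\in G),\qquad \sum_{j\in G}w_jp_j\le4\nu. \tag{2}$$

*Then at least one of the following holds.*

*(a) There are $i\ne j$ with $\|y_i-y_j\|^2\le s\kappa^2\,w_i/w_j$.*

*(b) There are a point $y$ and a set $A\subseteq G$ with $|A|\ge2$ such that $w_i\le e\,w_j$ for all $i,j\in A$, and*

$$\frac1{|A|}\sum_{j\in A}(y_j-y)(y_j-y)^\top\preceq s\kappa^2I_d.$$

*Proof.* See Appendix B. ∎

The proof compares two estimates of how well a label can be recovered from a noisy copy of its point $y_j$. If (a) and (b) both fail, threshold cuts recover nearly all the information in the label. Log-concavity forces a definite fraction of it to be lost, but this fraction shrinks with the spread of the points. We therefore reduce the spread by noisy queries, whose costs form a geometric series over the scales.

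**The Universal Ceiling.** Either alternative of Proposition 2 yields a collection with small pooled covariance. Thinning that collection to $r$ clusters gives the main theorem.

**Theorem 3.** *There is an absolute constant $c_\star$ such that every labeled clustering of every $q\in\mathcal P_2(\mathbb R^d)$ satisfies*

$$T_{\mathrm m,r}\le c_\star\Big(1+\frac dr\Big)\big(T_{\mathrm s}+\Delta_1(q)^2\big)\qquad\text{for all }r\ge2. \tag{3}$$

*In particular, $T_{\mathrm m}\le c_\star\big(T_{\mathrm s}+\Delta_1(q)^2\big)$, and $T_{\mathrm m}\le c_\star T_{\mathrm s}$ when $q$ is log-concave.*

*Proof.* See Appendix C.1. ∎

**Partial Monitoring.** The factor $1+d/r$ is optimal. A single clustering attains it for all $r$ simultaneously.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $d$, the standard Gaussian on $\mathbb R^d$ has a partition into congruent convex cones of equal mass with*

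$$0<T_{\mathrm s}\le2,\qquad T_{\mathrm m,r}\ge c\Big(1+\frac dr\Big)\quad\text{for all }r\ge2.$$

*Proof.* See Appendix D. ∎

Under pairwise monitoring this clustering looks very robust. At $T=2\sqrt d$, with $d$ large, every split radius is at least $d^{1/4}-1$, while even a point mass has split radius only $d^{1/4}$. Every pairwise merge radius is at least of order $\sqrt d$. Yet the whole population is stable at this temperature.

**A Certificate for the Population.** For a general population, (3) is a lower bound on the shift needed to make it log-concave.

**Corollary 5.** *Let $\mathcal U$ have dimension $\ell$, let $r\ge2$, and let $\nu\in\mathsf{LC}$.*

*(i) If $T_{\mathrm m,r}\ge2c_\star(1+d/r)T_{\mathrm s}$, then*

$$W_{2,\mathcal U}^2(q,\nu)\ge \frac{T_{\mathrm m,r}}{2c_\star(1+d/r)}.$$

*(ii) Suppose $\ell<d$ and, at some temperature $T\ge c_\star\big(1+(d-\ell)/r\big)T_{\mathrm s}$, every collection of at most $r$ clusters has infinite merge radius. Then $W_{2,\mathcal U}(q,\nu)=\infty$.*

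*Proof.* See Appendix C.2. ∎

Since no split radius exceeds $\sqrt{T/2}$, the certificate $R_{\mathcal U}$ is at most $\sqrt{m_{\min}T/2}$ and tends to zero as clusters become numerous. The bound in (i) has no mass factor. With all collections monitored and a wide window, a small shift may trigger one event, but reaching log-concavity costs at least a constant multiple of $\sqrt{T_{\mathrm m}}$.

**Surplus Clusters.** A wide window also shows that a clustering does not overcount the components of a mixture.

**Theorem 6.** *There is an absolute constant $c_\star'$ such that every labeled clustering with $M>k$ clusters satisfies*

$$T_{\mathrm m,r}\le c_\star'\,k^4\Big(1+\frac dr\Big)\Big(T_{\mathrm s}+\frac{\Delta_k(q)^2}{m_{\min}}\Big)\qquad\text{for all }r\ge2.$$

*In particular, if $q\in\mathsf{LC}_k$ and $T_{\mathrm m}>c_\star'k^4T_{\mathrm s}$, then $M\le k$.*

*Proof.* See Appendix C.3. ∎

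No assumption is made on the weights, covariances, or separation of the $k$ components.

## 4 Examples

**Intervals and atoms.** Cut the uniform distribution on $[0,M]$ into unit intervals. Each has variance $1/12$. The least pooled variance is $1/3$, attained by adjacent pairs. Hence $c_\star\ge4$. The same calculation gives width $4$ for a square grid with neighboring pairs monitored.

For two equal atoms at $\pm a$, we have $T_{\mathrm s}=0$, $T_{\mathrm m}=2a^2$, and $\Delta_1\le a$. So the term $\Delta_1^2$ in the bound on $T_{\mathrm m}$ has the right order.

**S1–S3 benchmarks.** The windows of these benchmarks follow from the unrestricted, unweighted radii reported by Bayati et al. at $T=0.1$. A stable cluster has split radius $\sqrt{T/2}-\sqrt{\lambda_{\max}}$. The pooled covariance of two stable clusters has at most one eigenvalue above $T/2$. Contracting along its eigenvector is optimal by (1), so the merge radius is $\sqrt{\lambda_{\max}}-\sqrt{T/2}$. With neighboring pairs monitored, this gives the following values.

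| Dataset | Least split radius | Least merge radius | Window | Width |
|---|---|---|---|---|
| S1 | 0.11556 | 0.03278 | (0.0233, 0.1315) | 5.6 |
| S2 | 0.07542 | 0.03336 | (0.0439, 0.1321) | 3.0 |
| S3 | 0.02880 | 0.04220 | (0.0759, 0.1413) | 1.9 |

**Growth with the number of components.** Let $N=k-1\ge27$ and $a=N^{1/3}$. Before normalization, the population consists of Lebesgue measure on $[0,a]$ and atoms of mass $N^2$ at $(N+i)a$ for $i=1,\dots,N$. Atoms are limits of log-concave densities, so $\Delta_k=0$.

Form two light clusters, $[0,1]$ and $[a-1,a]$. Form $N$ heavy clusters, each containing one atom and a $1/N$ share of $[1,a-1]$. This makes $k+1$ clusters. A heavy cluster has variance at most $(a/N)(2Na)^2/N^2=4$, so $T_{\mathrm s}\le8$. There are three kinds of collections.

- With two or more heavy clusters, the atoms carry at least half the mass, and the variance is at least $a^2/8$.
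- With one heavy cluster, the total mass is at most $2N^2$ and a unit of mass lies at distance at least $Na$ from the atom. The variance is at least $a^2/4$.
- The two light clusters have pooled variance at least $(a-1)^2/4\ge a^2/9$.

Thus $T_{\mathrm m}/T_{\mathrm s}\ge(k-1)^{2/3}/36$, and Theorem 6 must contain a power of $k$ even on the line.

## 5 Conclusion and discussion

A population without clusters can have a positive split and merge certificate, but only over a bounded range of resolutions, provided collections of size proportional to the dimension are monitored. For smaller collections we determined the order of the loss. A wider window is therefore evidence about the population itself, and it bounds the transport distance to log-concavity from below.

The results are sharp in their dependence on $d$ and $r$, but the constant produced by the proof is far too large to serve as a numerical threshold. Determining the best constant, which is at least $4$, remains open. So does the exponent of $k$ in Theorem 6, which lies between $2/3$ and $4$.

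## A Auxiliary results

We use two published facts about any $\nu\in\mathsf{LC}$.

**Displacement convexity** (McCann, 1997; Ambrosio et al., 2008, Section 9.4). Let $(X,X')$ be a $W_2$-optimal coupling of $p,p'\in\mathcal P_2(\mathbb R^d)$. For $t\in(0,1)$, the law $p_t$ of $(1-t)X+tX'$ satisfies

$$D(p_t\|\nu)\le(1-t)D(p\|\nu)+tD(p'\|\nu). \tag{4}$$

**Anti-concentration** (Carbery and Wright, 2001, Theorem 8, in degree one). There is an absolute constant $c$ such that, for every affine $f:\mathbb R^d\to\mathbb R$ and every $t>0$,

$$\nu(|f|\le t)\,\|f\|_{L^2(\nu)}\le ct. \tag{5}$$

**Lemma 7.** *There is an absolute constant $c_0\ge1$ such that the following holds whenever $\nu\in\mathsf{LC}$, $\kappa>0$, $\sigma(p,y)\le\kappa$, and $0<\alpha\le1$.*

*(i) If $\alpha p\le\nu$, then $\sigma(\nu,y)\le c_0\kappa/\alpha$.*

*(ii) If $\alpha p\le p'$ for a distribution $p'$ with $D(p'\|\nu)\le\delta$, then $\sigma(\nu,y)\le c_0\kappa\,e^{2(\delta+1)/\alpha}$.*

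*Proof.* For a unit vector $v$, let $E=\{x:|v^\top(x-y)|\le2\kappa\}$. Markov's inequality gives $p(E)\ge1/2$. In case (i), $\nu(E)\ge\alpha/2$. In case (ii), data processing gives $\delta\ge p'(E)\log(1/\nu(E))-\log2$, so $\nu(E)\ge e^{-2(\delta+1)/\alpha}$. Apply (5) to $f(x)=v^\top(x-y)$. ∎

The next lemma is the upper barrier argument of Batson et al. (2012), run without repeating a vector.

**Lemma 8.** *Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\frac1n\sum_jx_jx_j^\top\preceq I_d$, and let $r\ge2$. Some set $A'$ of $\min(n,r)$ indices satisfies*

$$\frac1{|A'|}\sum_{j\in A'}x_jx_j^\top\preceq4\Big(1+\frac dr\Big)I_d.$$

*Proof.* If $n\le2r$, any choice gives the bound $2I_d$. Otherwise, choose indices one at a time. After $i$ choices, let $P_i=4(d+i)I_d-\sum_{\text{chosen}}x_jx_j^\top$. We maintain $P_i\succ0$ and $\operatorname{tr}P_i^{-1}\le1/4$, which hold for $i=0$.

For $i<r$, put $N=P_i+4I_d$ and

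$$\eta:=\operatorname{tr}P_i^{-1}-\operatorname{tr}N^{-1}=4\operatorname{tr}(P_i^{-1}N^{-1})\ge4\operatorname{tr}N^{-2}.$$

At least $n/2$ indices are unused, so the average of $x_jx_j^\top$ over them is at most $2I_d$. Some unused vector $x$ therefore satisfies

$$x^\top N^{-1}x+\frac{x^\top N^{-2}x}{\eta}\le2\operatorname{tr}N^{-1}+\frac12<1.$$

Then $P_{i+1}=N-xx^\top\succ0$, and the Sherman–Morrison formula gives

$$\operatorname{tr}P_{i+1}^{-1}=\operatorname{tr}N^{-1}+\frac{x^\top N^{-2}x}{1-x^\top N^{-1}x}\le\operatorname{tr}P_i^{-1}.$$

The inequality $P_r\succ0$ proves the lemma. ∎

## B Proof of Proposition 2

Rescale so that $\kappa=1$. Suppose that (a) and (b) both fail for some number $s>0$. We show that $s$ is bounded by an absolute constant. Note that $|G|\ge2$ and that the points $y_j$ are distinct.

For a probability vector $\pi$ on $G$, let $J\sim\pi$ and $p_\pi:=\sum_j\pi_jp_j$. Let $\bar y_\pi$ be the mean of $y_J$, and let $\lambda(\pi)$ be the largest eigenvalue of its covariance. Call a random vector $Z$ a *reading* of $J$ if, whenever $\pi_j>0$, the law of $Z$ given $J=j$ has spread at most $2$ about $y_j$. Define

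$$K(\pi):=\inf_{\nu'\in\mathsf{LC}}D(p_\pi\|\nu'),\qquad L(\pi):=\sup_{\text{readings }Z}H(J\mid Z).$$

Thus $K$ measures the departure from log-concavity, and $L$ measures how much of the label a reading can hide. By (2),

$$K(w)\le\log4,\qquad 0\le K(\pi)\le\log\frac{4}{\min_jw_j},\qquad 0\le L(\pi)\le H(\pi)\le\log|G|. \tag{6}$$

### B.1 Log-concavity hides part of the label

**Lemma 9.** *Let $\nu'\in\mathsf{LC}$ and $\delta:=D(p_\pi\|\nu')<\infty$. Suppose a distribution $p'$ satisfies $D(p'\|\nu')\le\delta$ and $\sigma(p',y)\le b$ for some point $y$ and some $b>0$. Then*

$$H(\pi)\le(1+b)\big(\delta+L(\pi)\big).$$

*Consequently,*

$$H(\pi)\le\big(2+\sqrt{\lambda(\pi)}\big)\big(K(\pi)+L(\pi)\big). \tag{7}$$

*Proof.* Given $J=j$, let $(X,X')$ be an optimal coupling of $p_j$ and $p'$. Put $t=1/(1+b)$ and $Y=(1-t)X+tX'$. The chain rule gives

$$\sum_j\pi_jD(p_j\|\nu')=I(J;X)+\delta\le H(\pi)+\delta.$$

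The same identity for $Y$, followed by (4), gives

$$I(J;Y)\le\sum_j\pi_jD\big(\operatorname{Law}(Y\mid J=j)\,\|\,\nu'\big)\le(1-t)H(\pi)+\delta.$$

Now let

$$Z:=\frac{Y-ty}{1-t}=X+\frac{X'-y}{b}.$$

By Minkowski's inequality, $Z$ is a reading. It is an invertible function of $Y$, so

$$L(\pi)\ge H(J\mid Y)\ge tH(\pi)-\delta.$$

This is the first claim. For (7), take $p'=p_\pi$, $y=\bar y_\pi$, and $b=1+\sqrt{\lambda(\pi)}$, and minimize over $\nu'$. ∎

### B.2 Noisy queries

Let $\beta=1/(10\max_{i,j}\|y_i-y_j\|)$ and $u=\beta^2/2$. For a positive $\pi$, choose a unit vector $v$ along which $y_J$ has variance $\lambda(\pi)$, and set

$$f(x):=\beta v^\top(x-\bar y_\pi),\qquad g_x(\xi):=\frac{e^{\xi f(x)}}{2\cosh f(x)}\quad(\xi=\pm1).$$

A *query* draws a sign $\xi$ from $g_{y_J}$ and replaces $\pi$ by the conditional law $\pi^\xi$ of $J$ given $\xi$.

**Lemma 10.** *A query satisfies $0<\pi^\xi_j\le\frac43\pi_j$ for all $j$, and*

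$$\mathbb EH(\pi^\xi)\le H(\pi)-\frac u2\lambda(\pi),\qquad \mathbb EK(\pi^\xi)\le K(\pi)+u,\qquad \mathbb EL(\pi^\xi)\ge L(\pi)-4u.$$

*Proof.* Since $|f(y_j)|\le1/10$, the numbers $g_{y_j}(\xi)=\frac12(1+\xi\tanh f(y_j))$ are positive and within a factor $e^{1/5}<4/3$ of one another. This gives the first claim.

On $[-1/10,1/10]$ we have $\tanh'\ge1/\sqrt2$. Pinsker's inequality therefore gives

$$H(\pi)-\mathbb EH(\pi^\xi)=I(J;\xi)\ge\tfrac12\operatorname{Var}\big(\tanh f(y_J)\big)\ge\tfrac14\beta^2\lambda(\pi)=\tfrac u2\lambda(\pi).$$

For the other two bounds, note that $(\log\cosh)''\le1$ implies

$$\begin{aligned}D(g_y\|g_x)&=\log\cosh f(x)-\log\cosh f(y)-\big(f(x)-f(y)\big)\tanh f(y)\\&\le u\big(v^\top(x-y)\big)^2.\end{aligned} \tag{8}$$

Let $\nu'\in\mathsf{LC}$. The function $x\mapsto g_x(\xi)$ is log-concave, so the distribution $\nu'_\xi(dx)\propto g_x(\xi)\nu'(dx)$ is in $\mathsf{LC}$. Draw $X\sim p_J$ independently of $\xi$ given $J$. The law of $X$ given $\xi$ is then $p_{\pi^\xi}$. Compare the law of $(X,\xi)$ with $\nu'(dx)g_x(\xi)$, using the chain rule in both orders. Together with convexity of $D$ and (8), this gives

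$$\begin{aligned}\mathbb ED(p_{\pi^\xi}\|\nu'_\xi)&\le D(p_\pi\|\nu')+\mathbb ED\big(\operatorname{Law}(\xi\mid X)\,\|\,g_X\big)\\&\le D(p_\pi\|\nu')+\mathbb ED(g_{y_J}\|g_X)\\&\le D(p_\pi\|\nu')+u.\end{aligned}$$

Minimizing over $\nu'$ proves the bound on $K$.

Finally, let $Z$ be any reading, drawn independently of $\xi$ given $J$. It remains a reading after conditioning on $\xi$. Hence, by (8),

$$\begin{aligned}H(J\mid Z)&=I(J;\xi\mid Z)+H(J\mid Z,\xi)\\&\le\mathbb ED(g_{y_J}\|g_Z)+\mathbb EL(\pi^\xi)\le4u+\mathbb EL(\pi^\xi).\end{aligned}$$

Taking the supremum over $Z$ completes the proof. ∎

### B.3 Separation reveals most of the label

**Lemma 11.** *For each $\varepsilon\in(0,1)$ there are numbers $s_\varepsilon$ and $c_\varepsilon$, depending only on $\varepsilon$, with the following property. If $s\ge s_\varepsilon$, then every positive $\pi$ with $\lambda(\pi)\le s/2$ satisfies*

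$$L(\pi)\le2\varepsilon H(\pi)+c_\varepsilon.$$

*Proof.* Put $\phi=8\sqrt{e/s}$. Choose $s_\varepsilon$ so that $\phi\le1$ and $\phi\log_2(2e/\phi)\le\varepsilon$ whenever $s\ge s_\varepsilon$.

*Grouping the labels.* Let $i$ maximize $\pi_i$. For $j\ne i$, the variance of $y_J$ along $y_i-y_j$ gives

$$\frac{\pi_j}2\|y_i-y_j\|^2\le\frac{\pi_i\pi_j}{\pi_i+\pi_j}\|y_i-y_j\|^2\le\lambda(\pi)\le\frac s2.$$

Since (a) fails for both orders of the pair, it follows that $|\log(w_j/w_i)|\le\log(1/\pi_j)$. This also holds for $j=i$. Assign label $j$ to the class

$$S_j:=(N_j,N_j'),\qquad N_j:=\lfloor\log(1/\pi_j)\rfloor,\qquad N_j':=\lfloor\log(w_j/w_i)\rfloor.$$

When $N_j=n$, there are at most $2n+2$ possible values of $N_j'$. Apply Gibbs' inequality with reference weight $e^{-\varepsilon n}$ on each such class. Since $\mathbb EN_J\le H(\pi)$, we get

$$H(S_J)\le\varepsilon H(\pi)+c_\varepsilon,\qquad c_\varepsilon:=\log\sum_{n\ge0}(2n+2)e^{-\varepsilon n}. \tag{9}$$

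*Cutting within a class.* For a nonempty set $A$ contained in one class, let $\pi^A$ be $\pi$ conditioned on $A$. We prove by induction on $|A|$ that

$$L(\pi^A)\le\varepsilon H(\pi^A). \tag{10}$$

This is trivial for a singleton, so let $|A|\ge2$. On $A$, the entries of $w$ are within a factor $e$ of one another, and so are those of $\pi$. In particular, $\pi^A_j\ge1/(e|A|)$. The failure of (b) then gives $\lambda(\pi^A)>s/e$.

Let $J\sim\pi^A$, let $Z$ be a reading, and let $v$ be a unit direction of largest variance of $y_J$. Let $a$ be a median of $v^\top y_J$, and put $F=v^\top y_J-a$ and $F'=v^\top Z-a$. Then

$$\vartheta:=\|F\|_{L^2}>\sqrt{s/e}\ge1,\qquad \|F-F'\|_{L^2}\le2.$$

For $t\in\mathbb R$, define

$$b(t):=\min\{\mathbb P(F>t),\,\mathbb P(F\le t)\},\qquad b'(t):=\mathbb P\big(\mathbf 1_{F>t}\ne\mathbf 1_{F'>t}\big).$$

Because $0$ is a median of $F$, we have $\int2|t|\,b(t)\,dt=\vartheta^2$. Also,

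$$\begin{aligned}\int2|t|\,b'(t)\,dt&=\mathbb E\big|F|F|-F'|F'|\big|\le\mathbb E\big[|F-F'|\,(|F|+|F'|)\big]\\&\le2(2\vartheta+2)\le8\vartheta<\phi\vartheta^2.\end{aligned}$$

So some $t$ has $b:=b(t)\in(0,1/2]$ and $b'(t)\le\phi b$.

The bit $B=\mathbf 1_{F>t}$ is a nonconstant function of $J$, and $Z$ predicts it with error probability at most $\phi b\le1/2$. The binary entropy of $x$ is at most $x\log(e/x)$. Fano's inequality therefore gives

$$H(B\mid Z)\le\phi b\log\frac e{\phi b}\le\phi\log_2\Big(\frac{2e}\phi\Big)\,b\log\frac1b\le\varepsilon H(B).$$

Apply the induction hypothesis to the two sides of the cut:

$$H(J\mid Z)=H(B\mid Z)+H(J\mid Z,B)\le\varepsilon H(B)+\varepsilon H(J\mid B)=\varepsilon H(\pi^A).$$

This proves (10).

*Combining the bounds.* For $J\sim\pi$ and any reading $Z$, (9) and (10) give

$$H(J\mid Z)\le H(S_J)+H(J\mid Z,S_J)\le H(S_J)+\varepsilon H(J\mid S_J)\le2\varepsilon H(\pi)+c_\varepsilon.\qquad∎$$

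### B.4 Summing over scales

Fix $\Lambda=256$ and $\varepsilon=1/(16\Lambda)$. We may assume $s\ge\max\{s_\varepsilon,2\Lambda^2\}$, since otherwise $s$ is already bounded.

Start from $\pi^{(0)}=w$, and obtain $\pi^{(n+1)}$ from $\pi^{(n)}$ by a query. By Lemma 10, the processes

$$H(\pi^{(n)})+\frac u2\sum_{n'<n}\lambda(\pi^{(n')})\qquad\text{and}\qquad K(\pi^{(n)})-un$$

are supermartingales, and $L(\pi^{(n)})+4un$ is a submartingale. All three have bounded increments, by (6) and the finiteness of $G$. For $i\ge0$, define

$$\tau_i:=\min\{n:\lambda(\pi^{(n)})\le4^i\Lambda^2\}.$$

Then $\tau_0\ge\tau_1\ge\cdots$, and $\tau_i=0$ for all large $i$. Stopping the first process at $\min(\tau_0,n)$ and letting $n\to\infty$ gives $\frac u2\Lambda^2\,\mathbb E\tau_0\le H(w)$. Optional stopping therefore applies to every stopping time $\tau\le\tau_0$. Applied to the other two processes, it gives

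$$\mathbb E\big[K(\pi^{(\tau)})+L(\pi^{(\tau)})\big]\le Q:=\log4+4u\,\mathbb E\tau_0+\mathbb EL(\pi^{(\tau_0)})<\infty. \tag{11}$$

We now bound $Q$ in terms of itself. Let $h_i:=\mathbb EH(\pi^{(\tau_i)})$. By (7) and (11),

$$h_i\le(2+2^i\Lambda)Q\le2^{i+1}\Lambda Q.$$

For $\tau_{i+1}\le n<\tau_i$ we have $\lambda(\pi^{(n)})>4^i\Lambda^2$. The first supermartingale thus gives

$$\frac u2\,4^i\Lambda^2\,\mathbb E(\tau_i-\tau_{i+1})\le h_{i+1}-h_i\le h_{i+1}.$$

Summing over $i$,

$$u\,\mathbb E\tau_0\le\sum_{i\ge0}\frac{2\cdot2^{i+2}\Lambda Q}{4^i\Lambda^2}=\frac{16Q}\Lambda=\frac Q{16}.$$

At time $\tau_0$ we have $\lambda\le\Lambda^2\le s/2$, so Lemma 11 gives

$$\mathbb EL(\pi^{(\tau_0)})\le2\varepsilon h_0+c_\varepsilon\le\frac Q4+c_\varepsilon.$$

Substituting both estimates into the definition of $Q$ yields $Q\le\log4+Q/2+c_\varepsilon$. Hence

$$Q\le Q_0:=2(\log4+c_\varepsilon), \tag{12}$$

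an absolute constant.

### B.5 Finding two nearby points

Let $\tau$ be the earlier of $\tau_0$ and the first $n$ with $\max_j\pi^{(n)}_j\ge1/2$. Then $\max_j\pi^{(\tau)}_j\le2/3$. This holds by hypothesis if $\tau=0$, and by the factor $4/3$ in Lemma 10 otherwise.

By (11) and (12), some realization $\pi$ of $\pi^{(\tau)}$ has $K(\pi)+L(\pi)\le Q_0$. Choose $\nu'\in\mathsf{LC}$ so that $\delta:=D(p_\pi\|\nu')$ satisfies $\delta+L(\pi)\le Q_0+1$.

We claim that $H(\pi)\le H_0$ for an absolute constant $H_0$. If $\lambda(\pi)\le\Lambda^2$, this follows from (7). Otherwise, some $\pi_i\ge1/2$, and Lemma 7(ii) gives $\sigma(\nu',y_i)\le c_0e^{4(Q_0+2)}$. The claim then follows from Lemma 9 with $p'=\nu'$ and $y=y_i$.

Let $\pi_i\ge\pi_j$ be the two largest entries of $\pi$. The labels other than $i$ carry mass at least $1/3$, so $H_0\ge\frac13\log(1/\pi_j)$. Both entries are therefore at least $\alpha:=e^{-3H_0}$. Applying Lemma 7(ii) to each, and then (1), gives

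$$\|y_i-y_j\|\le\sigma(\nu',y_i)+\sigma(\nu',y_j)\le2c_0\,e^{2(Q_0+2)/\alpha}.$$

Since (a) fails for both orders of this pair, $s<\|y_i-y_j\|^2$. Thus $s$ is bounded by an absolute constant, and any larger constant satisfies Proposition 2. ∎

## C Proofs of the upper bounds

For a collection $A$, let $\Sigma_A$ be the covariance of the centroids $\mu_j$, $j\in A$, under the weights $m_j/m_A$. Let

$$V_r:=\min_{2\le|A|\le r}\lambda_{\max}(\Sigma_A).$$

The law of total covariance gives $\Sigma_A\preceq C(q^A)\preceq\Sigma_A+(T_{\mathrm s}/2)I_d$, so

$$2V_r\le T_{\mathrm m,r}\le2V_r+T_{\mathrm s}. \tag{13}$$

For a pair, $\lambda_{\max}(\Sigma_{\{i,j\}})=m_im_j\|\mu_i-\mu_j\|^2/(m_i+m_j)^2$. Hence

$$\|\mu_i-\mu_j\|^2\ge V_r\Big(1+\frac{m_i}{m_j}\Big)\qquad(i\ne j). \tag{14}$$

**Lemma 12.** *Let $w$ be a positive probability vector on a set $G$ of labels, and suppose (2) holds with $y_j=\mu_j$. Suppose the ratios $w_j/m_j$ are within a factor $\chi\ge1$ of one another. Then either*

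$$V_r\le4es\chi\kappa^2\Big(1+\frac dr\Big),$$

*or some $i\in G$ has $w_i>2/3$ and $\sigma(\nu,\mu_i)\le6c_0\kappa$.*

*Proof.* If $w_i>2/3$, then $p_i/6\le\nu$ and Lemma 7(i) applies. Otherwise, use Proposition 2.

In case (a), $\|\mu_i-\mu_j\|^2\le s\chi\kappa^2m_i/m_j$, so (14) gives $V_r\le s\chi\kappa^2$.

In case (b), apply Lemma 8 to the vectors $(\mu_j-y)/(\sqrt s\,\kappa)$, $j\in A$. This gives $A'\subseteq A$ with $2\le|A'|\le r$. The masses in $A'$ are within a factor $e\chi$ of one another, so $m_j/m_{A'}\le e\chi/|A'|$. Therefore

$$\Sigma_{A'}\preceq\frac{e\chi}{|A'|}\sum_{j\in A'}(\mu_j-y)(\mu_j-y)^\top\preceq4es\chi\kappa^2\Big(1+\frac dr\Big)I_d.\qquad∎$$

### C.1 Proof of Theorem 3

Fix $\nu\in\mathsf{LC}$ and $\rho>W_2(q,\nu)$. Let $X\sim q$ have label $J$, and couple it with $X'\sim\nu$ so that $\mathbb E\|X-X'\|^2\le\rho^2$. Put

$$G:=\big\{j:\mathbb E\big[\|X-X'\|^2\mid J=j\big]\le4\rho^2\big\}.$$

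Markov's inequality gives $m_G\ge3/4$. For $j\in G$, let $w_j=m_j/m_G$, and let $p_j$ be the law of $X'$ given $J=j$. By (1), condition (2) holds with $y_j=\mu_j$ and $\kappa=\sqrt{T_{\mathrm s}/2}+2\rho$.

Apply Lemma 12 with $\chi=1$. In its second alternative, $m_i>1/2$, and (1) gives $\sigma(q,\mu_i)\le(6c_0+1)\kappa$. For any other label $j$ we then have $q^{\{i,j\}}\le2q$, so $V_r\le2(6c_0+1)^2\kappa^2$.

In both alternatives, $V_r$ is at most an absolute constant times $(1+d/r)\kappa^2$, and $\kappa^2\le T_{\mathrm s}+8\rho^2$. Use (13), and take the infimum over $\rho$ and $\nu$ to obtain (3). Letting $r\to\infty$ gives the statements about $T_{\mathrm m}$. ∎

### C.2 Proof of Corollary 5

Part (i) follows by rearranging (3), since $W_{2,\mathcal U}(q,\nu)\ge\Delta_1(q)$.

For part (ii), Proposition 4 of Bayati et al. (2026) states that the merge radius of $A$ is finite exactly when no direction in $\mathcal U^\perp$ has variance above $T/2$ under $q^A$. The clustering projected onto $\mathcal U^\perp$ therefore has temperatures $T^\perp_{\mathrm m,r}>T$ and $T_{\mathrm s}^\perp\le T_{\mathrm s}$.

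If $W_{2,\mathcal U}(q,\nu)$ were finite, the projected population would equal the marginal of $\nu$ on $\mathcal U^\perp$. That marginal is log-concave by Prékopa's theorem. Theorem 3 in dimension $d-\ell$ would then give

$$T<T^\perp_{\mathrm m,r}\le c_\star\Big(1+\frac{d-\ell}r\Big)T_{\mathrm s}\le T,$$

a contradiction. ∎

### C.3 Proof of Theorem 6

Fix a mixture $\nu=\sum_a\omega_a\nu_a$ of at most $k$ distributions $\nu_a\in\mathsf{LC}$, and fix $\rho>W_2(q,\nu)$. Rescale so that

$$\sqrt{T_{\mathrm s}/2}+\rho/\sqrt{m_{\min}}=1.$$

By (13), it suffices to prove $V_r\le ck^4(1+d/r)$ for an absolute constant $c$. Suppose this fails for a sufficiently large $c$.

Couple $(J,X)$ with $X'\sim\nu$ as in Appendix C.1, and let $\Theta$ be the mixture component of $X'$. Put $\gamma_{ja}=\mathbb P(J=j,\Theta=a)$, and write $\gamma_{Ga}=\sum_{j\in G}\gamma_{ja}$ for a set $G$ of labels. When $\gamma_{ja}>0$, let $p_{ja}$ be the law of $X'$ given $J=j$ and $\Theta=a$. The law of $X'$ given $J=j$ has spread at most $1$ about $\mu_j$. Hence

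$$\sigma(p_{ja},\mu_j)^2\le\frac{m_j}{\gamma_{ja}},\qquad \sum_j\gamma_{ja}p_{ja}=\omega_a\nu_a. \tag{15}$$

Call a label $i$ *matched* if $\sigma(\nu_a,\mu_i)\le6c_0\sqrt{2k}$ for some $a$. If two labels were matched to the same component, (1) and (14) would give $V_r\le288c_0^2k$. So at most $k$ labels are matched, and the set $U$ of unmatched labels is nonempty.

Choose $a$ with $\gamma_{Ua}\ge m_U/k$, and let

$$G:=\{j\in U:\gamma_{ja}\ge m_j/(2k)\}.$$

The labels in $U\setminus G$ contribute at most $m_U/(2k)$ to $\gamma_{Ua}$. Thus $\gamma_{Ga}\ge\gamma_{Ua}/2>0$.

*Case 1: $\gamma_{Ua}\ge\omega_a/2$.* Put $w_j=\gamma_{ja}/\gamma_{Ga}$ for $j\in G$. By (15), $\sum_{j\in G}w_jp_{ja}\le4\nu_a$, and Lemma 12 applies with $\kappa^2=\chi=2k$. Its first alternative gives $V_r\le16esk^2(1+d/r)$. Its second shows that a label in $G\subseteq U$ is matched. Both are contradictions.

*Case 2: $\gamma_{Ua}<\omega_a/2$.* Some matched label $i$ has $\gamma_{ia}\ge\omega_a/(2k)$. By (15), $p_{ia}/(2k)\le\nu_a$ and $\sigma(p_{ia},\mu_i)^2\le2km_i/\omega_a$. Lemma 7(i) gives

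$$\sigma(\nu_a,\mu_i)^2\le\frac{8c_0^2k^3m_i}{\omega_a}.$$

Take any $j\in G$. Then $p_{ja}\le(2k\omega_a/m_j)\nu_a$, so $\sigma(p_{ja},\mu_i)^2\le16c_0^2k^4m_i/m_j$. Also, $\sigma(p_{ja},\mu_j)^2\le2k$. By (1),

$$\|\mu_i-\mu_j\|^2\le4k+32c_0^2k^4\,\frac{m_i}{m_j}.$$

Now (14) gives $V_r\le32c_0^2k^4$, again a contradiction.

Undoing the scaling and taking the infimum over $\rho$ and $\nu$ proves the theorem. ∎

## D Proof of Theorem 4

We construct a partition into congruent convex cones of equal mass whose centroids have pairwise squared distances at least $\gamma d$, for an absolute constant $\gamma>0$. In any bounded range of dimensions, two opposite half-spaces suffice. We may therefore take $d$ large.

**The partition.** The Gilbert–Varshamov bound for linear codes (van Lint, 1999) gives a subgroup $\mathcal C\subseteq\{\pm1\}^d$, under the coordinatewise product $\odot$, with $M\ge2^{d/50}$ elements and minimum Hamming distance at least $2d/5$. For $X\sim\mathcal N(0,I_d)$, define the label

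$$J:=\arg\max_{z\in\mathcal C}z^\top X,$$

which is almost surely unique. The cells are convex cones, and the sign changes in $\mathcal C$ permute them transitively. So they are congruent and have equal mass. Their centroids are $\mu_z=z\odot\alpha$, where $\alpha=\mathbb E[J\odot X]$.

A standard Gaussian conditioned on a convex set has covariance at most $I_d$ (Brascamp and Lieb, 1976). Thus $0<T_{\mathrm s}\le2$.

**Separation of the centroids.** For distinct $z,z'\in\mathcal C$, we have $\mathbb E\big((z-z')^\top X\big)^2\ge8d/5$. The Sudakov–Fernique inequality (Vershynin, 2018) states that, of two centered Gaussian vectors, the one with larger mean-square increments has the larger expected maximum. Comparing with $M$ independent $\mathcal N(0,4d/5)$ variables gives

$$\mathbb E\,J^\top X\ge(1-o(1))\sqrt{4d/5}\,\sqrt{2\log M}\qquad(d\to\infty).$$

Fix $z\ne z'$, and let $S$ be the set of coordinates where they differ. At most $3d/5$ coordinates lie outside $S$, so the Gaussian maximal inequality gives

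$$\mathbb E\sum_{i\notin S}J_iX_i\le\mathbb E\max_{\zeta\in\mathcal C}\sum_{i\notin S}\zeta_iX_i\le\sqrt{3d/5}\,\sqrt{2\log M}.$$

Subtracting, and using $\log M\ge(d/50)\log2$, we obtain $\sum_{i\in S}\alpha_i\ge c'd$ for an absolute constant $c'>0$. By the Cauchy–Schwarz inequality,

$$\|\mu_z-\mu_{z'}\|^2=4\sum_{i\in S}\alpha_i^2\ge\frac4d\Big(\sum_{i\in S}\alpha_i\Big)^2\ge4c'^2d.$$

**Pooled covariances.** Let $A$ contain $n$ clusters, where $2\le n\le r$. Since the masses are equal,

$$\operatorname{tr}\Sigma_A=\frac1{n^2}\sum_{\{z,z'\}\subseteq A}\|\mu_z-\mu_{z'}\|^2\ge\frac{n-1}{2n}\,\gamma d.$$

The rank of $\Sigma_A$ is at most $\min(n-1,d)$. Therefore

$$\lambda_{\max}(\Sigma_A)\ge\max\Big\{\frac{\gamma d}{2r},\frac\gamma4\Big\}\ge\frac\gamma8\Big(1+\frac dr\Big).$$

By (13), $T_{\mathrm m,r}\ge\frac\gamma4(1+d/r)$. ∎
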